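# Minimax Regret for Average-Reward Reinforcement Learning with Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel methods are the standard way to extend reinforcement learning theory beyond linear models, but they are poorly understood when the agent follows a single trajectory without resets. The existing no-regret algorithm for this setting assumes that its own optimistic value functions have bounded kernel norm, and its guarantee is never better than $T^{3/4}$. We remove this assumption and determine the optimal rate for Matérn kernels. For finitely many actions, we give a polynomial-time algorithm whose regret is $\tilde O(\min\{\sqrt{\gamma_TT},T^{3/4}\})$ for every bounded kernel, where $\gamma_T$ is the information gain. Its exploration bonus comes from a convex program and covers estimation errors on average rather than pointwise. For a Matérn kernel of smoothness $\nu$, with states of dimension $d_X$ and state-action pairs of dimension $d$, we show that the minimax regret is $\tilde\Theta(T^{(\bar s+d)/(2\bar s+d)})$, where $\bar s=\nu+d_X/2$. This holds for both finite and continuous actions, although our optimal algorithm for continuous actions is not computationally efficient. The rate is polynomially smaller than the usual benchmark $\sqrt{\gamma_TT}$.

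## 1 Introduction

We consider reinforcement learning (RL) under the average-reward criterion. An agent interacts with a Markov decision process (MDP) for $T$ consecutive steps and competes with the best long-run reward rate. It is never reset, so it cannot restart an experiment or collect independent trajectories.

Large state spaces require function approximation. When the transitions are linear in finitely many features, regret $\tilde O(\sqrt T)$ is attainable [25], even efficiently [13, 14]. The next step is to let the transition density lie in a reproducing kernel Hilbert space (RKHS). Vakili [21] asked whether this assumption alone permits no-regret learning, and what the optimal rate is. He stated the problem for episodic MDPs and noted that it also arises in the infinite-horizon setting.

For average rewards, the main result so far is due to Vakili and Olkhovskaya [23]. It relies on *optimistic closure*: the value functions built by the algorithm must have bounded RKHS norm. These functions involve bonuses, maxima and truncations, none of which preserves smoothness. Even with this assumption, the bound is $\tilde O(T^{3/4})$ for the smoothest kernels. This leaves the following question.

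*Is no-regret learning possible in average-reward kernel MDPs without optimistic closure, and what is the best rate?*

We show that no-regret learning is possible in polynomial time, and we identify the best rate for Matérn kernels. Table 1 compares the results.

| Result | Actions | Needs optimistic closure | Exponent of $T$ | Optimal |
|---|---|---|---|---|
| Vakili and Olkhovskaya [23] | general | yes | $\frac{3\nu+4d}{4\nu+4d}$ | no |
| Benchmark $\sqrt{\gamma_TT}$ | – | – | $\frac{\nu+d}{2\nu+d}$ | no |
| Theorem 3.1 (polynomial time) | finite | no | $\frac{\bar s+d}{2\bar s+d}$ | yes |
| Theorem 5.1 | continuous | no | $\frac{\bar s+d}{2\bar s+d}$ | yes |

*Table 1: Regret for Matérn kernels, with $\bar s=\nu+d_X/2$. For finite actions, $d=d_X$.*

The usual bonus dominates the estimation error at every point, which leads to regret of order at least $\gamma_T\sqrt T$ in standard analyses. But the kernel assumption also bounds the transition density, so no policy can concentrate on a small set of states. It therefore suffices to make the *integral* of the uncovered error small. We compute a bonus with this property by convex optimization, and pair it with a value iteration that tolerates failures of optimism on small sets.

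**Notation.** We write $[u]_a^b$ for the projection of $u$ onto $[a,b]$, $u_+=\max\{u,0\}$, and $\|u\|_\Lambda^2=u^\top\Lambda u$. The symbols $C$ and $\lesssim$ denote or hide universal constants. In statements about Matérn kernels, these may depend on the kernel. The notation $\tilde O$ also hides logarithms. All functions are assumed measurable.

## 2 Preliminaries

The MDP has state space $\mathcal X$, action space $\mathcal A$, and a known reward $r:\mathcal Z\to[0,1]$, where $\mathcal Z=\mathcal X\times\mathcal A$. The initial state is arbitrary. At time $t$, the agent sees $x_t$, chooses $a_t$, and moves to $x_{t+1}\sim P(\cdot|z_t)$, where $z_t=(x_t,a_t)$. We write
$$Pv(z)=\int v(x')P(dx'|z),\qquad \eta_t(v)=v(x_{t+1})-Pv(z_t).$$

Let $k$ be a kernel on $\mathcal Z$ with $k(z,z)\le1$ and separable RKHS $\mathcal H$, and put $k_z=k(z,\cdot)$. Let $\mu$ be a probability measure on $\mathcal X$ from which we can sample, such as the uniform distribution on a cube.

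**Assumption 2.1 (Kernel MDP [21]).** Each $P(\cdot|z)$ has a density $p(\cdot|z)$ with respect to $\mu$, and $\|p(x'|\cdot)\|_{\mathcal H}\le B$ for all $x'$.

No smoothness in $x'$ is required. The reproducing property and the triangle inequality give
$$p(x'|z)\le B,\qquad \|Pv\|_{\mathcal H}\le B\|v\|_\infty. \tag{1}$$

**Assumption 2.2 (Bounded span [25]).** There are $\rho^*\in[0,1]$ and $v^*:\mathcal X\to[0,H]$ such that
$$\rho^*+v^*(x)=\max_a\,(r+Pv^*)(x,a)\quad\text{for all }x. \tag{2}$$

The bounds $B,H\ge1$ are known, and we assume no mixing. For $T\ge2$, the regret is $\mathfrak R_T=T\rho^*-\sum_{t=1}^Tr(z_t)$.

Except where stated otherwise, $A=|\mathcal A|$ is finite. Let $m$ be the product of $\mu$ and the counting measure on $\mathcal A$. The operator $\Sigma=\int k_z\otimes k_z\,dm$ has eigenvalues $\sigma_1\ge\sigma_2\ge\dots$, whose sum is at most $A$. The information gain is $\gamma_T=\sup\frac12\log\det(I+K)$, the supremum being over Gram matrices $K$ of $T$ points.

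## 3 Algorithm and Main Results

The algorithm takes an integer $1\le D\le T$ and a number $\Gamma\ge D+T\sigma_{D+1}$. With a sufficiently large universal constant $C_0$, set
$$\iota=\lceil\log(4ABHT)\rceil,\quad \kappa=48\iota,\quad L=\big\lceil B\sqrt{\Gamma T/A}\big\rceil,\quad \varepsilon=C_0\iota^2HB\sqrt{A\Gamma/T}.$$
We assume $B\varepsilon\le1$, since otherwise the bound we prove exceeds $T$. In particular, $A,B,H,L\le T$. Time is divided into $J=\lceil T/L\rceil$ epochs $I_1,\dots,I_J$ of length $L$, the last possibly shorter.

**Features.** Draw $A^2T^3$ states from $\mu$, and let $\hat\Sigma$ be the sample mean of $\sum_ak_{(x,a)}\otimes k_{(x,a)}$. Let $e_1,\dots,e_D$ be its leading $\mathcal H$-orthonormal eigenfunctions, padded with zeros if its rank is smaller than $D$. Put $\varphi(z)=(e_i(z))_{i\le D}$, so that $\|\varphi(z)\|\le1$.

**Bonus.** For $y\ge0$, define
$$R(y)=\max_{0\le n\le T}\{\log(1+n)-ny\},\qquad b(y)=[y]_{1/(T+1)}^1,\qquad n(y)=\frac1{b(y)}-1 .$$
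The maximum is attained at $n(y)$. Thus $R$ is convex and nonnegative, $R'=-n$, and $yn(y)\le1$.

Let $\Lambda_j=I+\sum_i\varphi(z_i)\varphi(z_i)^\top$, summing over the rounds before epoch $j$. With $y_M(z)=\varphi(z)^\top M\varphi(z)$, consider
$$F_j(M)=\frac{\operatorname{tr}(M\Lambda_j)}{BL}+\int R(y_M)\,dm\qquad\text{on}\quad\mathcal K=\{M\succeq0:\operatorname{tr}M\le2ABL\}.$$
We need an approximate minimizer $M_j\in\mathcal K$, in the sense that
$$\langle\nabla F_j(M_j),M-M_j\rangle\ge-1/T\quad\text{for all }M\in\mathcal K. \tag{3}$$
Stochastic gradient descent finds one with probability $1-T^{-2}$ in polynomial time (Appendix A.1).

Write $n_j=n(y_{M_j})$ and $b_j=b(y_{M_j})$. One can think of $n_j$ as a visit count that is as large as the observed covariance allows, and of $b_j=1/(1+n_j)$ as the associated bonus. We use a rank-$\kappa$ sketch of $M_j$, so that the value functions have only $O(\kappa D)$ parameters.

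**Algorithm 1.** At the start of each epoch $j$:

1. Compute $M_j$. Draw $S_j\in\mathbb R^{\kappa\times D}$ with independent $\mathcal N(0,M_j/\kappa)$ rows, and set $w_j(z)=\min\{1,4\|S_j\varphi(z)\|^2\}$.
2. For $t\in I_j$ in decreasing order:
   - Let $V_t^+\equiv H$ if $t$ is last in $I_j$, and $V_t^+=V_{t+1}$ otherwise.
   - Set $\theta_t=\Lambda_j^{-1}\sum_i\varphi(z_i)V_t^+(x_{i+1})$, summing over earlier epochs.
   - Set $Q_t=r+[\langle\varphi,\theta_t\rangle]_0^H+Hw_j$ and $U_t(x)=\max_aQ_t(x,a)$.
   - Draw $T^3$ fresh states from $\mu$, and choose $\rho_t$ so that the sample mean of $(\rho_t-U_t)_+$ is $3\varepsilon$.
   - Set $V_t=[U_t-\rho_t]_0^H$.
3. For $t\in I_j$, play $a_t\in\arg\max_aQ_t(x_t,a)$.

We always have $U_t\in[0,3H]$ and $\rho_t\in[0,6H]$. The samples from $\mu$ serve only for numerical integration, and no transitions are observed from them.

### 3.1 Main result

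**Theorem 3.1.** Under Assumptions 2.1 and 2.2, Algorithm 1 satisfies
$$\mathbb E\,\mathfrak R_T\lesssim\iota^2HB^2\sqrt{A\Gamma T}.$$
It uses polynomially many, in $T$, arithmetic operations, eigendecompositions, random samples, and evaluations of $k$ and $r$. The bound also holds if (2) is only satisfied with "$\le$", for some $\rho^*\le1$.

**Corollary 3.2.** Fix $B$ and $H$. With suitable inputs, Algorithm 1 has the following expected regret.

1. For every bounded kernel, it is $\tilde O((AT)^{3/4})$.
2. For every bounded kernel, it is $\tilde O(\sqrt{AT(\gamma_T+A)})$.
3. Suppose that $\mathcal X=[0,1]^d$, $\mu$ is uniform, and $k((x,a),(x',a'))=k_0(x,x')\mathbf 1\{a=a'\}$, with $k_0$ Matérn of smoothness $\nu$. Then it is $\tilde O(AT^{(\bar s+d)/(2\bar s+d)})$, where $\bar s=\nu+d/2$.
4. Suppose that $\mathcal X$ and $\mathcal A$ are compact metric spaces and $k,r$ are continuous. Then, when run on a net of $\mathcal A$, it is $o(T)$.

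For the squared exponential kernel on a cube and fixed $A$, part 2 gives $\tilde O(\sqrt T)$. The corollary is proved in Appendix A.4.

## 4 Analysis

For $t\in I_j$, define the error that the bonus fails to cover:
$$\xi_t(x)=\max_a\Big(\big|[\langle\varphi,\theta_t\rangle]_0^H-PV_t^+\big|-Hw_j\Big)_+(x,a).$$
Then $\xi_t\in[0,H]$ and
$$r+PV_t^+-\xi_t\ \le\ Q_t\ \le\ r+PV_t^++2Hw_j+\xi_t. \tag{4}$$

Let $\mathcal E_j$ be the event that $m(w_j>8b_j)\le1/T$ and, for all $t\in I_j$,
$$\int\xi_t\,d\mu\le\varepsilon,\qquad2\varepsilon\le\int(\rho_t-U_t)_+\,d\mu\le4\varepsilon.$$
This event is determined before the first action of the epoch. Our first lemma says that the bonus is large enough on average. Its proof is in Appendix A.2.

**Lemma 4.1.** For every $j$, $\mathbb P(\mathcal E_j^c)\lesssim1/T$.

The second lemma turns this into optimism about the reward rate. The definition of $\rho_t$ matters here. Subtracting $\inf U_t$ instead would not work, because $U_t$ may be far too small on a small set.

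**Lemma 4.2.** On $\mathcal E_j$, we have $\sum_{t\in I_j}\rho_t\ge|I_j|(\rho^*-B\varepsilon)$.

*Proof.* Put $c_t=\sum_{i\in I_j,\,i>t}(\rho^*-B\varepsilon-\rho_i)$. We show by backward induction that $PV_t^+\ge Pv^*+c_t$. For the last round, this reads $H\ge Pv^*$.

Suppose that it holds at $t$. By (4) and the "$\le$" part of (2),
$$U_t\ge v^*+\rho^*+c_t-\xi_t.$$
Since $v^*\ge0$, we get $\int(\rho^*+c_t-U_t)_+d\mu\le\varepsilon$. The corresponding integral for $\rho_t$ is at least $2\varepsilon$, so
$$\rho_t\ge\rho^*+c_t. \tag{5}$$
Using $v^*\le H$, we obtain
$$V_t+\rho_t\ge\min\{U_t,H+\rho_t\}\ge v^*+\rho^*+c_t-\xi_t.$$
By (1), $P\xi_t\le B\varepsilon$. Applying $P$ therefore gives $PV_t\ge Pv^*+c_{t-1}$, which completes the induction. The lemma follows from (5) at the first round of the epoch. ∎

The third lemma bounds the total bonus. Its first term does not involve $D$, which is the source of the gain over elliptical bonuses. Let $I_j'$ be $I_j$ without its first round. The proof is in Appendix A.3.

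**Lemma 4.3.** $\ \mathbb E\sum_j\sum_{t\in I_j'}b_j(z_t)\lesssim\iota(ABL+JD)$.

**Proof of Theorem 3.1.** We have $V_t\le U_t-\rho_t+(\rho_t-U_t)_+$ and $U_t(x_t)=Q_t(z_t)$. Hence (4) gives
$$\rho_t-r(z_t)\le\big[PV_t^+(z_t)-V_t(x_t)\big]+2Hw_j(z_t)+\xi_t(x_t)+(\rho_t-U_t(x_t))_+ .$$

Condition on the history up to the end of planning for epoch $j$, and suppose that $\mathcal E_j$ holds. The bracketed terms telescope in expectation to at most $H$. The remaining terms total at most $9H$ in the first round. For $t\in I_j'$, the state $x_t$ has density at most $B$, so their expectation is at most
$$16H\,\mathbb E\,b_j(z_t)+2HB/T+5B\varepsilon.$$

If $\mathcal E_j$ fails, the regret of the epoch is at most $L$. Lemmas 4.1–4.3 now yield
$$\mathbb E\,\mathfrak R_T\lesssim TB\varepsilon+HB+H\iota(ABL+JD).$$
Finally, $L\le2B\sqrt{\Gamma T/A}$, $J\le2\sqrt{AT/\Gamma}$ and $D\le\Gamma$, so each term is within the claimed bound. The running time is verified in Appendix A.1. ∎

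## 5 Extension to Continuous Actions

Discretizing the actions gives sublinear regret, but our bound for it is not optimal. We now find the optimal rate for Matérn kernels.

Let $\mathcal X=[0,1]^{d_X}$ and $\mathcal A=[0,1]^{d_A}$, with $d_X,d_A\ge1$ and $d=d_X+d_A$. Let $\mu$ be uniform, $r$ continuous, and $k$ Matérn of smoothness $\nu>0$. We only use that $\mathcal H$ is norm-equivalent to the Sobolev space $W^{s,2}(\mathcal Z)$ with $s=\nu+d/2$. Recall that $\bar s=\nu+d_X/2$.

Partition $\mathcal Z$ into cubes of side $h=1/\lceil T^{1/(2\bar s+d)}\rceil$. Let $\phi(z)\in\mathbb R^q$ list the monomials of degree less than $\lceil s\rceil$ in the coordinates of $z$, after its cube is rescaled to the unit cube. Divide by $\sqrt q$, so that $\|\phi\|\le1$. For a cube $c$, put
$$\Lambda_{c,t}=I+\sum_{i<t:\,z_i\in c}\phi(z_i)\phi(z_i)^\top.$$

A *candidate* is a pair $(g,\rho)$ with $\|g\|_{\mathcal H}\le BH$ and $\rho\in[0,1]$ such that $V_{g,\rho}=\max_a(r+g)(\cdot,a)-\rho$ takes values in $[0,H]$. The candidates form a compact set in the supremum norm, and $(Pv^*,\rho^*)$ is one of them.

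**Algorithm 2.** Let $\beta=CBH\sqrt{\log T}$, with $C$ as in Lemma B.1. Start an epoch at $t=1$, and whenever some $\det\Lambda_{c,t}$ has more than doubled since the current epoch began. At such a time, select a candidate with the largest $\rho$ subject to
$$\Big\|\sum_{i<t:\,z_i\in c}\phi(z_i)\big(g(z_i)-V_{g,\rho}(x_{i+1})\big)\Big\|_{\Lambda_{c,t}^{-1}}\le\beta\quad\text{for every cube }c. \tag{6}$$
If none is feasible, select any candidate. Act greedily with respect to $r+g$ throughout the epoch.

**Theorem 5.1.** Under Assumptions 2.1 and 2.2, Algorithm 2 satisfies
$$\mathbb E\,\mathfrak R_T\lesssim HB^{3/2}\,T^{\frac{\bar s+d}{2\bar s+d}}\log T.$$

**Theorem 5.2.** Consider either the setting of this section or that of Corollary 3.2(3) with $A\ge2$. Let $B\ge1+\|1\|_{\mathcal H}$ and $H\ge2$. For all sufficiently large $T$ and every algorithm, some MDP satisfying Assumptions 2.1 and 2.2 has
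$$\mathbb E\,\mathfrak R_T\gtrsim T^{\frac{\bar s+d}{2\bar s+d}}.$$

The proofs are in Appendices B and C. The exponent has a simple explanation. A function of unit norm can have polynomial approximation error $h^\nu$ on one cube, but its squared errors over *all* cubes sum to $O(h^{2\nu})$. The agent enters any given cube with probability at most $Bh^{d_X}$. The typical error it meets is therefore $h^{\nu+d_X/2}$.

## 6 Discussion and Final Remarks

The closest work is that of Vakili and Olkhovskaya [23]. We drop optimistic closure and improve their exponent for every Matérn kernel. For example, with $\nu=3/2$ and $d_X=d_A=1$, their exponent is $25/28$, the information-gain benchmark is $7/10$, and the minimax exponent is $2/3$. There is no conflict with the kernel bandit lower bound [19], where the learner chooses all $d$ coordinates. Letting $\nu\downarrow0$ in Theorem 5.2 also shows that the exponent $3/4$ in Corollary 3.2(1) cannot be lowered.

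He, Zhong and Yang [12] treat average rewards with general function classes through global optimism. Their bound multiplies a dimension by a metric entropy under the square root, and their algorithm is not known to be efficient. Algorithm 2 shares its optimistic selection and lazy updates with [12, 25]. Domain partitioning and local linear models appear in episodic RL [17, 22]. Hu and Simchi-Levi [15] study minimax regret for Sobolev kernels and also use entropy integrals. To our knowledge, these last three works do not cover average rewards.

Several ingredients of Algorithm 1 have precedents. Span truncation is used in [9, 13], and executing a sequence of value iterates in [14]. Bounded densities play the role of coverability [26] and of smoothed adversaries [11]. Measuring errors after averaging over a comparator's states underlies the offline guarantees of [10, 27]. Our program resembles Tyler's scatter estimator [20], and its solution is a kind of pseudo-count [3]. Gaussian sketches of bonuses appear in [2, 16]. What we add is the convex program as an exploration bonus, its potential bound, and a truncation rule that needs only average optimism.

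Our optimality claims concern the dependence on $T$, not on $A$, $B$ or $H$. Two further questions remain open for continuous actions: attaining Theorem 5.1 in polynomial time, and finding the optimal rate for arbitrary kernels.

## A Missing Proofs for Finite Actions

For $t\ge2$, let $q_t$ be the density of $z_t$ with respect to $m$, given everything generated before $x_t$. By (1), $q_t\le B$. Set $q_1=0$.

### A.1 Computing the bonus

The gradient of $F_j$ is
$$\nabla F_j(M)=\frac{\Lambda_j}{BL}-\int n(y_M)\varphi\varphi^\top dm.$$
One sample from $\mu$ gives an unbiased estimate of polynomially bounded norm. The set $\mathcal K$ has polynomial diameter, and projecting onto it takes one eigendecomposition. Projected stochastic gradient descent therefore reaches expected suboptimality $\zeta$ in $\mathrm{poly}(T,1/\zeta)$ steps [6].

Since $R'$ is $(T+1)^2$-Lipschitz, for $M,M'\in\mathcal K$ and $\tau\in[0,1]$ we have
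$$F_j(M+\tau(M'-M))\le F_j(M)+\tau\langle\nabla F_j(M),M'-M\rangle+\tau^2G/2,$$
where $G=A(T+1)^2(2ABT)^2$. If (3) fails, taking $\tau=1/(GT)$ shows that the suboptimality exceeds $1/(2GT^2)$. With $\zeta=1/(2GT^4)$, Markov's inequality bounds the failure probability by $T^{-2}$.

The features come from an eigendecomposition of a Gram matrix of polynomial size, and each $\rho_t$ is found by sorting. Each $V_t$ is evaluated directly from $(\theta_t,S_j,\rho_t)$. The whole algorithm is thus polynomial.

### A.2 Proof of Lemma 4.1

Each step below excludes an event of probability $O(1/T)$.

**Step 1: features.** We have $\mathbb E\|\hat\Sigma-\Sigma\|_{\rm HS}^2\le T^{-3}$, so we may assume $\|\hat\Sigma-\Sigma\|\le1/T$. By Weyl's inequality, every $f\in\mathcal H$ orthogonal to $e_1,\dots,e_D$ satisfies
$$\int f^2dm\le(\sigma_{D+1}+2/T)\|f\|_{\mathcal H}^2\le\frac{2\Gamma}T\|f\|^2_{\mathcal H}. \tag{7}$$
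Condition on these features. For bounded $V$, write the orthogonal decomposition $PV=\langle\varphi,\theta_V\rangle+f_V$. Both $\|\theta_V\|$ and $\|f_V\|_{\mathcal H}$ are at most $B\|V\|_\infty$.

**Step 2: the sketch.** Write $y=y_{M_j}$. Given $M_j$, the variable $\|S_j\varphi(z)\|^2$ is distributed as $y(z)\chi^2_\kappa/\kappa$. Let $\mathcal B$ be the set of $z$ at which it lies outside $[y(z)/2,2y(z)]$. The chi-square Chernoff bounds give
$$\mathbb E\,m(\mathcal B)\le2Ae^{-\kappa/16}\le T^{-3}.$$
Also, $\mathbb E\|S_j\|_F^2\le2ABT$. By Markov's inequality, we may assume $m(\mathcal B)\le1/T$ and $\|S_j\|_F^2\le2ABT^3$. Outside $\mathcal B$,
$$\min\{1,2y\}\le w_j\le8b_j.$$

**Step 3: regression.** Let $\mathcal V$ contain the constant $H$ and all functions
$$\Big[\max_a\big(r+[\langle\varphi,\theta\rangle]_0^H+H\min\{1,4\|S\varphi\|^2\}\big)(\cdot,a)-\rho\Big]_0^H$$
with $\|\theta\|\le HT$, $\|S\|_F^2\le2ABT^3$ and $\rho\in[0,6H]$. It contains every $V_t^+$ with $t\in I_j$. The parametrization is $O(H)$-Lipschitz, so $\mathcal V$ has a $1/T$-net in the supremum norm whose log-cardinality is $O(D\iota^2)$.

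Let $\Delta(V)$ be the ridge estimate for $V$ in epoch $j$, minus $\theta_V$. By Lemma D.2(a),
$$\|\Delta(V)\|_{\Lambda_j}\le\|\theta_V\|+\Big(\sum_if_V(z_i)^2\Big)^{1/2}+\Big\|\sum_i\varphi(z_i)\eta_i(V)\Big\|_{\Lambda_j^{-1}}. \tag{8}$$
Fix $V\in\mathcal V$. Lemma D.1, the bound $q_i\le B$ and (7) give, with probability $1-\delta$,
$$\sum_if_V(z_i)^2\le4B^3H^2\Gamma+B^2H^2(1+\log(1/\delta)).$$
By Lemma D.2(b), the square of the last term in (8) is $O(H^2(D\iota+\log(1/\delta)))$ with probability $1-\delta$.

Take a union bound over the net. The map $\Delta$ is linear, and (8) is deterministically $O(B)$ when $\|V\|_\infty\le1/T$. Hence
$$\sup_{V\in\mathcal V}\|\Delta(V)\|^2_{\Lambda_j}\lesssim\iota^2H^2B^3\Gamma. \tag{9}$$

**Step 4: the counts are supported by the data.** Assume (3). Since $yn(y)\le1$, we have $\langle\nabla F_j(M_j),M_j\rangle\ge-A$. For a unit vector $u$, apply (3) with $M=2ABL\,uu^\top$. This gives $u^\top\nabla F_j(M_j)u\ge-1/(BL)$. As $\Lambda_j\succeq I$, it follows that
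$$\int n_j\langle\varphi,u\rangle^2dm\le\frac{2\|u\|^2_{\Lambda_j}}{BL}\quad\text{for all }u\in\mathbb R^D. \tag{10}$$

**Step 5: the uncovered error.** Fix $t\in I_j$, and write $\Delta=\Delta(V_t^+)$ and $f=f_{V_t^+}$. The clipped regression error is at most $\min\{H,|\langle\varphi,\Delta\rangle|+|f|\}$.

Consider $z\notin\mathcal B$. If $y(z)\ge1/2$, then $w_j(z)=1$ and the error is fully covered. Otherwise, $1/b_j\le2n_j$ and $2b_j\le w_j+2/T$ at $z$, so
$$|\langle\varphi,\Delta\rangle|\le2Hb_j+\frac{\langle\varphi,\Delta\rangle^2}{8Hb_j}\le Hw_j+\frac{2H}T+\frac{n_j\langle\varphi,\Delta\rangle^2}{4H}.$$
Maximize over actions and integrate. By (7), (9) and (10),
$$\int\xi_t\,d\mu\le\|f\|_{L^2(m)}+\frac{3H}T+\frac{\|\Delta\|_{\Lambda_j}^2}{2HBL}\lesssim HB\sqrt{\frac\Gamma T}+\frac{\iota^2HB^2\Gamma}L.$$
This is at most $\varepsilon$ when $C_0$ is large enough.

**Step 6: the thresholds.** Given $U_t$, the Dvoretzky–Kiefer–Wolfowitz inequality [8] shows that its empirical distribution function is uniformly within $1/T$ of the true one, except with probability $O(e^{-2T})$. The mean of $(\rho-U_t)_+$ is the integral of the distribution function over $[0,\rho]$, and $U_t\in[0,3H]$. The sample and true means thus differ by at most $3H/T\le\varepsilon$, uniformly in $\rho$. A union bound over $t\in I_j$ completes the proof. ∎

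### A.3 Proof of Lemma 4.3

We first show that, with probability $1-1/T$, for all $j$ and all $M\in\mathcal K$,
$$\sum_{t\in I_j}\int q_t\min\{1,y_M\}\,dm\le7\sum_{t\in I_j}y_M(z_t)+CD\iota. \tag{11}$$

The function $\psi_u=\min\{1,\langle u,\varphi\rangle^2\}$ is $2$-Lipschitz in $u$. Apply Lemma D.1 to each epoch and each point of a $1/T$-net of the ball $\|u\|^2\le2ABT^2$. With probability $1-1/T$, every $u$ in this ball satisfies, for all $j$,
$$\sum_{t\in I_j}\int q_t\psi_u\,dm\le2\sum_{t\in I_j}\psi_u(z_t)+CD\iota.$$
Now average over $u\sim\mathcal N(0,M)$. The complement of the ball has probability at most $1/T$, so it contributes at most $1$ to the left side. Since $0.3\min\{1,y_M\}\le\mathbb E_u\psi_u\le y_M$, we obtain (11).

Next, we claim that for $y,y'\ge0$ and $\alpha\in[0,1]$,
$$R(y')-R(y)+n(y)(y'-y)\ge\alpha\Big(\frac{b(y)}2-\min\{1,y'\}-\frac1T\Big). \tag{12}$$
The left side is nonnegative by convexity. The right side is nonpositive if $y'\ge1$. It is also nonpositive if $n(y)>T-1$, since then $b(y)<1/T$. In the remaining case, use $n(y)+\alpha$ in the maximum defining $R(y')$. The left side is then at least
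$$\log(1+\alpha b(y))-\alpha y'\ge\alpha\,(b(y)/2-y'),$$
which proves (12).

Assume that (3) and (11) hold in every epoch, and let $M_{J+1}$ minimize $F_{J+1}$ over $\mathcal K$. Apply (12) pointwise with
$$y=y_{M_j},\qquad y'=y_{M_{j+1}},\qquad\alpha=\frac1{7BL}\sum_{t\in I_j}q_t.$$
Here $0\le\alpha\le1$ and $\int\alpha\,dm\le1$. Using (3) and then (11),
$$\begin{aligned}
F_{j+1}(M_{j+1})-F_j(M_j)&\ge\frac1{BL}\sum_{t\in I_j}y'(z_t)+\int\alpha\Big(\frac{b_j}2-\min\{1,y'\}\Big)dm-\frac2T\\
&\ge\frac1{14BL}\sum_{t\in I_j}\int q_tb_j\,dm-\frac{CD\iota}{BL}-\frac2T .
\end{aligned}$$
We have $F_1\ge0$ and $F_{J+1}(M_{J+1})\le F_{J+1}(0)=A\log(1+T)$. Summing over $j$ gives
$$\sum_j\sum_{t\in I_j}\int q_tb_j\,dm\lesssim\iota(ABL+JD).$$
The excluded events have probability at most $2/T$, and this sum never exceeds $T$. Finally, for $t\in I_j'$, the function $b_j$ is fixed before $x_t$ is drawn, so $\mathbb E\,b_j(z_t)=\mathbb E\int q_tb_j\,dm$. ∎

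### A.4 Proof of Corollary 3.2

**Part 1.** Use $\sigma_{D+1}\le A/D$ and $D=\lceil\sqrt{AT}\rceil$.

**Part 2.** Put $W=T\Sigma/A$, and let $D_0$ count its eigenvalues above $1$. Draw $z_1,\dots,z_T$ independently from $m/A$. The map $W'\mapsto\langle f,(I+W')^{-1}f\rangle$ is convex and decreasing on positive operators. Jensen's inequality and Lemma D.2(c) therefore give
$$\frac{D_0}2\le\operatorname{tr}\big(W(I+W)^{-1}\big)\le\mathbb E\sum_{t=1}^T\Big\langle k_{z_t},\Big(I+\sum_{i<t}k_{z_i}\otimes k_{z_i}\Big)^{-1}k_{z_t}\Big\rangle\le4\gamma_T.$$
With $D=\max\{1,D_0\}$, we can take $\Gamma=8\gamma_T+A+1$.

**Part 3.** By Lemma D.4(b), piecewise polynomials on cubes of side $h$ approximate the unit ball of $\mathcal H$ with squared $L^2(m)$ error $O(h^{2\bar s})$. They form a space of dimension $D\asymp Ah^{-d}$, so $\sigma_{D+1}\lesssim h^{2\bar s}$ by the min-max principle. Take $h\asymp T^{-1/(2\bar s+d)}$. If this makes $D>T$, the claim is trivial.

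**Part 4.** For $\omega>0$, uniform continuity gives a finite set $\mathcal A_\omega$ with the following property. Every action can be replaced by one in $\mathcal A_\omega$ while changing $r(z)$ and $k_z$ by at most $\omega$, at all states. On $\mathcal A_\omega$, the "$\le$" form of (2) holds with $\rho^*-(1+BH)\omega$ in place of $\rho^*$. By part 1, the regret is
$$\tilde O\big((|\mathcal A_\omega|T)^{3/4}\big)+(1+BH)\omega T.$$
Let $\omega\to0$ slowly enough that $|\mathcal A_\omega|\le T^{1/4}$. ∎

## B Analysis for Continuous Actions

**Lemma B.1.** For a sufficiently large constant in $\beta$, with probability $1-1/T$, every cube $c$, time $t\le T$ and candidate value function $V$ satisfy
$$\Big\|\sum_{i<t:\,z_i\in c}\phi(z_i)\eta_i(V)\Big\|_{\Lambda_{c,t}^{-1}}\le\beta.$$

*Proof.* The norm is the supremum of $\sum_i\langle u,\phi(z_i)\rangle\eta_i(V)$ over $\|u\|_{\Lambda_{c,t}}\le1$. Round $u$ to a fixed $1/T$-net of the Euclidean unit ball. This changes the sum by at most $H$, and the rounded vector satisfies $\sum_i\langle u,\phi(z_i)\rangle^2\le4$.

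Fix $c$, $t$ and a net point $u$. Let $\alpha_i=\langle u,\phi(z_i)\rangle\mathbf 1\{i<t,z_i\in c\}$, replaced by zero from the first time the running sum of squares would exceed $4$. Each $\alpha_i$ is determined before $x_{i+1}$. It suffices to bound the linear process $Y(V)=\sum_i\alpha_i\eta_i(V)$. Hoeffding's lemma and $\sum_i\alpha_i^2\le4$ give
$$\mathbb E\exp\big(\lambda(Y(V)-Y(V'))\big)\le\exp\big(2\lambda^2\|V-V'\|_\infty^2\big).$$

Maximizing over actions is a contraction in the supremum norm. By Lemma D.4(a), the candidate value functions, together with zero, have entropy $O((BH/u)^{d/s}+\log(2+1/u))$ at scale $u$. Since $d<2s$, their entropy integral over $[0,H]$ is $O(BH)$. Lemma D.3 gives
$$\sup_V|Y(V)|\lesssim BH+H\sqrt{\log(2/\delta)}$$
with probability $1-\delta$. A union bound over the polynomially many cubes, times and net points finishes the proof. ∎

**Proof of Theorem 5.1.** On the event of Lemma B.1, the pair $(Pv^*,\rho^*)$ always satisfies (6). Let $(g,\rho)$ be the candidate in use at time $t$, and put $V=V_{g,\rho}$ and $e_t=g-PV$. Then $\|e_t\|_{\mathcal H}\le2BH$, and
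$$\rho^*-r(z_t)\le\rho-r(z_t)=e_t(z_t)-\eta_t(V)+V(x_{t+1})-V(x_t). \tag{13}$$
There are $J\lesssim h^{-d}\log T$ epochs, because each determinant can double only $O(\log T)$ times. The last two terms of (13) sum to at most $HJ$, and the terms $\eta_t(V)$ are martingale differences. It remains to bound the sum of $e_t(z_t)$.

Let $c$ be the cube containing $z_t$, and let $N_c$ be its total number of visits up to time $T$. Let $\Lambda$ be its matrix at the start of the current epoch. Summing over the data used in $\Lambda$, the constraint (6) and Lemma B.1 give
$$\Big\|\sum_i\phi(z_i)e_t(z_i)\Big\|_{\Lambda^{-1}}\le2\beta.$$

Let $\langle\theta,\phi\rangle$ be a best uniform approximation to $e_t$ on $c$, and let $\omega_t$ be its error. Its supremum norm is at most $4BH$, so $\|\theta\|\lesssim BH$. By Lemma D.2(a),
$$\|\theta\|_\Lambda=\|\Lambda\theta\|_{\Lambda^{-1}}\le\|\theta\|+2\beta+\omega_t\sqrt{N_c}.$$
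Writing $\ell_t=\|\phi(z_t)\|_{\Lambda^{-1}}$, we conclude that
$$|e_t(z_t)|\lesssim\beta\ell_t+\omega_t\big(1+\ell_t\sqrt{N_c}\big).$$

The doubling rule and Lemma D.2(c) give $\sum_{t:z_t\in c}\ell_t^2\lesssim\log T$ for every cube. Let $\sum'$ omit the first round of each epoch. By Cauchy–Schwarz and $\sum_cN_c=T$,
$$\sum_t|e_t(z_t)|\lesssim BHJ+\beta\sqrt{Th^{-d}\log T}+\sqrt{T\log T}\,\Big({\sum_t}'\omega_t^2\Big)^{1/2}. \tag{14}$$

Whether $t$ starts an epoch is known before $x_t$ is drawn. If it does not, then $e_t$ is also fixed by that time, and each cube has conditional probability at most $Bh^{d_X}$. For such $t$, Lemma D.4(b) bounds the conditional expectation of $\omega_t^2$ by
$$CBh^{d_X}\cdot h^{2\nu}B^2H^2=CB^3H^2h^{2\bar s}.$$
This holds regardless of the event of Lemma B.1, whose failure contributes $O(H)$ to the expectation of the summed inequality (13). By (14) and Jensen's inequality,
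$$\mathbb E\,\mathfrak R_T\lesssim HB^{3/2}\log T\,\big(h^{-d}+\sqrt{Th^{-d}}+Th^{\bar s}\big).$$
Substituting $h$ proves the theorem. ∎

## C Proof of the Lower Bound

We embed a contextual bandit in the transitions, using bump functions as in [18, 19]. In the finite-action case, set $d_A=0$.

**Construction.** Let $1/h$ be the smallest even integer that is at least $T^{1/(2\bar s+d)}$. Write each state as $x=u+(y/2,0,\dots,0)$, where $y\in\{0,1\}$ and $u$ lies in the left half of $\mathcal X$. Partition this half into $N=h^{-d_X}/2$ cubes of side $h$. Partition $\mathcal A$ into $K=h^{-d_A}$ cubes, or into $K=A$ singletons in the finite case. Thus $K\ge2$.

Fix a smooth $[0,1]$-valued bump that is supported inside the unit cube and equals one on its concentric half-size cube, which we call the core. Let $\chi_i$ and $\chi'_l$ be the rescaled bumps on the state and action cubes, using indicators for singletons. Put $\chi_0'=0$. For $\tau\in\{0,\dots,K\}^N$, define
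$$f_\tau(x,a)=\epsilon\sum_{i=1}^N\chi_i(u)\chi'_{\tau_i}(a),\qquad\epsilon=c_0h^{\bar s}.$$

This is a sum of at most $h^{-d_X}$ bumps with disjoint supports. Its Sobolev norm of any fixed integer order $l$ is $O(\epsilon h^{d_A/2-l})$. The Sobolev interpolation inequality extends this to order $s$, so $\|f_\tau\|_{\mathcal H}\lesssim c_0$. Choose $c_0\le1/4$ small enough that this norm is at most one.

Let $x_1=0$, let $r(x,a)$ be the first coordinate of $x$, and set
$$p(x'|z)=1+(2y'-1)f_\tau(z).$$
Assumption 2.1 holds. The variables $u_2,u_3,\dots$ are independent and uniform, and $y_{t+1}$ is Bernoulli with mean $(1+f_\tau(z_t))/2$. The expected next reward is $1/2+f_\tau(z_t)/4$.

Write $\bar f=\max_af_\tau(\cdot,a)$, which depends only on $u$. Direct substitution shows that Assumption 2.2 holds with
$$v^*=r+\bar f/4,\qquad\rho^*=\frac12+\frac14\int\bar f\,d\mu.$$
Consequently,
$$\mathbb E\,\mathfrak R_T\ge\frac14\sum_{t=2}^{T-1}\mathbb E\big[\bar f(x_t)-f_\tau(z_t)\big]-2. \tag{15}$$

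**Information bound.** Fix $i$ and all other coordinates of $\tau$. Let $\mathbb P_l$ be the law of the interaction when $\tau_i=l$. For $|f|\le1/2$, we have $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac{1+f}2))\le f^2$. The chain rule gives
$$\frac1K\sum_{l=1}^K\mathrm{KL}(\mathbb P_0\|\mathbb P_l)\le\frac{\epsilon^2T}{NK}\le2c_0^2.$$
By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/4$.

For $t\ge2$, the variable $u_t$ is independent of $y_t$ and of the earlier history. The same total variation bound therefore applies to the law of $a_t$ given that $u_t$ lies in core $i$. Averaged over $l$, the conditional $\mathbb P_l$-probability that $a_t$ lies in action cube $l$ is at most $1/K+1/4\le3/4$. When $a_t$ lies elsewhere, the gap in (15) equals $\epsilon$.

The cores have total probability $2^{-d_X}$, and all gaps are nonnegative. Averaging (15) over $\tau\in\{1,\dots,K\}^N$, some $\tau$ satisfies
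$$\mathbb E\,\mathfrak R_T\ge2^{-d_X-4}\epsilon(T-2)-2\gtrsim T^{\frac{\bar s+d}{2\bar s+d}}$$
for large $T$. ∎

## D Auxiliary Lemmas

**Lemma D.1.** Let $X_1,\dots,X_n\in[0,1]$ be adapted, with conditional means $\bar X_i$. Each of the following holds with probability $1-\delta$:
$$\sum X_i\le2\sum\bar X_i+\log(1/\delta),\qquad\sum\bar X_i\le2\sum X_i+2\log(1/\delta).$$

*Proof.* On $[0,1]$, we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence $\exp\sum(X_i-2\bar X_i)$ and $\exp\sum(\bar X_i/2-X_i)$ are supermartingales. Apply Markov's inequality. ∎

**Lemma D.2.** Let $\phi_i\in\mathbb R^D$ have norm at most one, and let $\Lambda_t=I+\sum_{i<t}\phi_i\phi_i^\top$.

(a) For all real $\alpha_i$, we have $\|\sum_{i<t}\alpha_i\phi_i\|^2_{\Lambda_t^{-1}}\le\sum_{i<t}\alpha_i^2$.

(b) If the $\phi_i$ are predictable and the $\eta_i$ are martingale differences bounded by $H$, then with probability $1-\delta$, for all $t$,
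$$\Big\|\sum_{i<t}\phi_i\eta_i\Big\|^2_{\Lambda_t^{-1}}\le H^2\big(D\log t+2\log(1/\delta)\big).$$

(c) We have $\sum_{t\le T}\|\phi_t\|^2_{\Lambda_t^{-1}}\le2\log\det\Lambda_{T+1}$. Moreover, if $t'\le t$ and $\det\Lambda_t\le2\det\Lambda_{t'}$, then $\Lambda_{t'}^{-1}\preceq2\Lambda_t^{-1}$.

Part (a) holds because $\Phi(I+\Phi^\top\Phi)^{-1}\Phi^\top\preceq I$ for every matrix $\Phi$. Parts (b) and (c) are from [1].

**Lemma D.3 (Dudley's inequality [24, Theorem 8.1.6]).** Let $Y$ be a separable process on a metric space with metric $\mathsf d$, diameter at most $H$ and covering numbers $\mathcal N(u)$. Suppose that $\mathbb Ee^{\lambda(Y(v)-Y(v'))}\le e^{2\lambda^2\mathsf d(v,v')^2}$ for all $\lambda,v,v'$. Then, with probability $1-\delta$,
$$\sup_{v,v'}|Y(v)-Y(v')|\lesssim\int_0^H\sqrt{\log\mathcal N(u)}\,du+H\sqrt{\log(2/\delta)}.$$

**Lemma D.4.** Let $s>d/2$. The following hold with constants depending only on $s$ and $d$.

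(a) The unit ball of $W^{s,2}([0,1]^d)$ satisfies $\log\mathcal N(u)\lesssim u^{-d/s}$ in the supremum norm.

(b) Partition $[0,1]^d$ into cubes of side $h$. Let $\omega_c(f)$ be the uniform distance on cube $c$ from $f$ to the polynomials of degree less than $\lceil s\rceil$. Then $\sum_c\omega_c(f)^2\lesssim h^{2s-d}\|f\|^2_{W^{s,2}}$.

*Proof.* Part (a) is the theorem of Birman and Solomjak [4]. For (b), the Sobolev embedding and the Bramble–Hilbert lemma ([5], and [7] for fractional $s$) bound the approximation error on the unit cube by a constant times the order-$s$ seminorm. Rescaling gives $\omega_c(f)\lesssim h^{s-d/2}|f|_{W^{s,2}(c)}$. The squared seminorms on disjoint cubes sum to at most the squared seminorm on their union. ∎
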